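# Separating Weighted from Unweighted Maximization over $k$-Exchange Systems in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Naor, Schwartz and Ward introduced $k$-exchange systems as a general setting in which local search beats the greedy algorithm. In the best known special case, $k$-set packing, weights are now known not to affect the leading term of the optimal approximation ratio. We show that weights do affect it in general $k$-exchange systems, for large $k$ and running times from quasi-polynomial to subexponential.

For every $\varepsilon>0$ and every sufficiently large fixed $k$, approximating a linear objective within $(\ln\frac32-\varepsilon)k\approx0.405k$ requires $2^{\Omega(n)}$ independence queries. For cardinality we prove the same query bound at ratio $(\frac13-\varepsilon)k$. The latter ratio is asymptotically tight, since local search attains $k/3+O(\sqrt k)$ in quasi-polynomial time. Both lower bounds also give NP-hardness, under randomized reductions, for systems described by Boolean circuits.

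When the rank is at most polynomial in $k$, the separation holds already in polynomial time. In that regime, for large $k$, we also give a polynomial time $0.463k$-approximation for monotone submodular objectives.

## 1 Introduction

A recurring question in the study of packing problems is whether weights make approximation harder. For a long time the weighted guarantees for $k$-set packing and $k$-matroid intersection lagged behind the unweighted ones. These gaps have now closed asymptotically: the optimal ratio is $(\frac14+o(1))k$, with or without weights [1, 2]. Weights are also known not to change the approximation threshold of many classical problems, such as Max Cut and Max Sat [4].

The *$k$-exchange systems* of Feldman, Naor, Schwartz and Ward [9] isolate the property on which local search for set packing relies. Any two solutions are related by a bipartite graph of degree at most $k$, and the exchanges described by this graph can be performed simultaneously. The class contains $k$-set packing, independent set in $(k+1)$-claw free graphs, and strongly base orderable matroid $k$-parity. Its known guarantees are $k/2+O(1)$ for cardinality, linear and monotone submodular objectives alike [9, 23].

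We ask how much the exchange property can give to *any* algorithm, and whether the answer depends on the objective. Once quasi-polynomial time is allowed, it does.

### 1.1 Our Results

Approximation ratios are written as numbers larger than 1, and randomized algorithms are evaluated in expectation. The ground set has $n$ elements, and the *rank* is the largest size of an independent set. Our main result is the following.

**Theorem 1.** *For every $\varepsilon>0$ there are $c$ and $k_0$ such that the following holds for all $k\ge k_0$ and $n\ge k^{2c}$. No randomized algorithm making at most $2^{n/k^c}$ independence queries achieves, on all $k$-exchange systems with $n$ elements,*

*(a) ratio $(\frac13-\varepsilon)k$ for the cardinality objective, or*

*(b) ratio $(\ln\frac32-\varepsilon)k$ for linear objectives with weights in $[\frac23,1]$.*

These bounds do not depend on hiding the system behind an oracle.

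**Theorem 2.** *Let $\varepsilon,c,k_0$ be as above, and consider $k$-exchange systems given by Boolean circuits that test independence. Unless $\mathrm{NP}=\mathrm{RP}$, neither ratio of Theorem 1 is achievable in randomized polynomial time. This holds for each fixed $k\ge k_0$. It also holds when $k\ge k_0$ is part of the input and the rank is at most $k^{2c}$.*

We complement the lower bounds with two algorithms. Part (a) below adapts a known argument for set packing [13], and is included because the separation needs it.

**Theorem 3.**

*(a) For $k\ge2$, cardinality can be approximated within $(k+\sqrt k+4)/3$ on $k$-exchange systems of rank $r$ in time $n^{O(1+\log r/\log k)}$.*

*(b) For all constants $\varepsilon,\gamma>0$ and all sufficiently large $k$, a normalized monotone submodular function can be maximized within $(\frac{2\ln2}{3}+\varepsilon)k$ on $k$-exchange systems of rank at most $k^\gamma$. The algorithm is deterministic and runs in time $n^{O_{\varepsilon,\gamma}(1)}$.*

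Thus, for large fixed $k$, ratio $0.34k$ is achievable without weights in quasi-polynomial time, while with weights even ratio $0.4k$ takes exponential time. For systems of rank at most $k^{2c}$, the first task takes polynomial time, while the second takes more than $2^{\sqrt n}$ queries when $n=k^{2c}$.

We do not determine the exact constant for linear objectives. We also do not determine what is achievable in polynomial time when $k$ is fixed and the rank is unrestricted.

**Table 1.** Leading terms of the ratios for $k$-exchange systems. C: cardinality, L: linear, NMS: normalized monotone submodular. The previous algorithms are polynomial for fixed $k$.

| $f$ | Hardness, this paper | Algorithm, this paper | Previous hardness | Previous algorithm |
|---|---|---|---|---|
| C | $k/3$ | $k/3$ (a) | $k/4$ [1, 2] | $k/2$ [9] |
| L | $0.405k$ | $0.463k$ (b) | $k/4$ [1, 2] | $k/2$ [9] |
| NMS | $0.405k$ | $0.463k$ (b) | $k/4$ [1, 2] | $k/2$ [23] |

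(a) Quasi-polynomial time, and polynomial time for rank $k^{O(1)}$. (b) For rank $k^{O(1)}$.

The constant $\ln\frac32$ arises as follows. We hide a large set $T$ in a system that looks like a knapsack constraint whose sizes equal the weights. For $T$ to stay hidden, no small exchange with $T$ may increase the weight of a solution. Against a solution whose elements all weigh $\theta$, this can be arranged by giving a hidden element two neighbors if it is lighter than $\theta$, and three neighbors otherwise. The knapsack therefore needs capacity
$$\frac{\theta}{k}\bigl(2|T|+|\{o\in T:w(o)\ge\theta\}|\bigr).$$
If a $(2/\theta-2)$ fraction of $T$ has weight at least $\theta$ for each $\theta\in[\frac23,1]$, this capacity is always $2|T|/k$, while $w(T)=2\ln\frac32\cdot|T|$.

Most of the work lies in turning this calculation into a system that has an exchange graph for *every* pair of independent sets.

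### 1.2 Related Work

For unweighted $k$-set packing, exchanges of constant size give ratio $k/2+\varepsilon$ [15]. Exchanges of logarithmic size give $k/3+O(1)$ [13, 6], and for set packing they can be found in polynomial time [20, 5]. Sviridenko and Ward [20] and Fürer and Yu [11] constructed matching locality gaps for much larger exchanges.

In the weighted case, Berman [3] obtained $(k+1)/2+\varepsilon$ by squaring the weights. Neuwohner showed that local search guided by a power of the weights cannot beat $k/2$ even with logarithmic exchanges [16], and then passed this barrier using unweighted algorithms [17]. Further improvements appear in [21, 1, 2].

These locality gaps are the closest precursors of our exchange graphs. They limit particular algorithms, and for set packing other algorithms surpass them. Theorem 1 applies to all algorithms.

Hiding a set that receives a concave discount is the idea behind the lower bounds of Feldman, Harshaw and Karbasi [8] for the larger class of $k$-extendible systems. Our passage from queries to NP-hardness follows Dobzinski and Vondrák [7].

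Our second algorithm uses the shifted weight classes of Singer and Thiery [18] and Feldman and Ward [10]. As in [10], its analysis gives the optimal elements auxiliary weights that do not depend on the shift. Valuing a solution by ordered marginals goes back at least to Ward [23]. Singer and Thiery [19] obtain ratio $k/2+o(k)$ for monotone submodular objectives over $k$ matroids.

**Organization.** Section 2 gives definitions and two facts about expanders. Section 3 constructs the hard systems and proves Theorems 1 and 2. Section 4 proves Theorem 3.

## 2 Preliminaries

An *independence system* $(\mathcal N,\mathcal I)$ consists of a finite ground set and a non-empty, downward closed family of independent sets. Unless stated otherwise, it is accessed through an independence oracle, and the objective through a value oracle. We write $f(e\mid S)=f(S\cup\{e\})-f(S)$. A set of vertices of a graph is *stable* if it spans no edge.

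**Definition 1 ([9]).** An *exchange graph* for $A,B\in\mathcal I$ is a bipartite graph with sides $A\setminus B$ and $B\setminus A$ such that $(A\cap B)\cup Z\in\mathcal I$ for every stable set $Z$. The system is a *$k$-exchange system* if every pair of independent sets has an exchange graph of maximum degree at most $k$.

The sets $Y_e$ in the definition of [9] are the neighborhoods in this graph.

We use the following standard fact (see [14]). For every $\lambda>0$ there is a degree $D\ge4$ such that, on any number of vertices, some $D$-regular multigraph has all nontrivial eigenvalues at most $\lambda D$ in absolute value.

**Lemma 1.**

*(a) There is an absolute constant $\Delta_0$ such that, for every $s$, some multigraph on $s$ vertices has maximum degree at most $\Delta_0$ and at least $\min\{|V|,s-|V|\}$ edges leaving each vertex set $V$.*

*(b) Let $\chi,\nu>0$, and let $P,Q$ be non-empty sets with $\nu\le|P|/|Q|\le2$. There is a bipartite graph between $P$ and $Q$, of maximum degree $O_{\chi,\nu}(1)$, with the following property. If no edge joins $Y\subseteq P$ to $X\subseteq Q$, then $x=|X|/|Q|$ and $y=|Y|/|P|$ satisfy $xy\le\chi(1-x)(1-y)$.*

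*Proof.* Part (a) is the spectral bound on edge expansion with $\lambda=1/2$.

For (b), take the bipartite double cover of an expander on $|P|+|Q|$ vertices with $\lambda^2=\chi/16$. By the expander mixing lemma, sets of densities $x',y'$ with no edge between them satisfy $x'y'\le\lambda^2(1-x')(1-y')$. Split one side into $|P|$ nearly equal parts and the other into $|Q|$ nearly equal parts, and contract the parts. This changes the density of a set, and that of its complement, by a factor of at most 2. ∎

## 3 Hard $k$-Exchange Systems

Fix $\varepsilon\in(0,\frac1{10}]$. Let $\Omega$ be the set of integer powers of $1+\varepsilon$ in $[\frac23,1]$, and let $L=|\Omega|$. Every element $e$ has a weight $w(e)\in\Omega$.

The construction uses a constant $\eta\in(0,\frac1{100}]$ depending on $\varepsilon$, a number $d$ that is sufficiently large in terms of $\varepsilon$, and a number $m\ge1$. Constants hidden in $O(\cdot)$ are absolute, while those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$.

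For each $\theta\in\Omega$ define a linear function $c_\theta$, and define a concave function $G$, by
$$c_\theta(e)=\begin{cases}2\theta&\text{if }w(e)<\theta,\\3\theta&\text{otherwise,}\end{cases}\qquad\qquad G(x)=\int_0^x\min\{1,(m/t)^\eta\}\,dt .$$
We call the set functions $G\circ w$ and $c_\theta/d$, for $\theta\in\Omega$, the *components*. Let $g$ be their pointwise maximum. For a set $T\subseteq\mathcal N$ and a budget $\Lambda\ge0$, let
$$\mathcal I_T=\{A\subseteq\mathcal N:\ w(A\setminus T)+g(A\cap T)\le\Lambda\}.$$
Elements of $T$ are *hidden*, and the other elements are *decoys*. Note that $\mathcal I_\emptyset$ is the knapsack constraint $w(A)\le\Lambda$.

**Theorem 4.** *For a suitable $\eta=\eta(\varepsilon)$ and all sufficiently large $d$, every pair of sets in $\mathcal I_T$ has an exchange graph of maximum degree at most $(1+O(\varepsilon))d$. This holds for all $\mathcal N$, $w:\mathcal N\to\Omega$, $T$, $\Lambda$ and $m\ge1$.*

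Let $\mathcal F=\{w\}\cup\{c_\theta:\theta\in\Omega\}$. For sets $Z,Q$ and a number $u\ge0$, write $Z\preceq uQ$ if $F(Z)\le uF(Q)$ for all $F\in\mathcal F$. The coefficients of any one $F\in\mathcal F$ differ by a factor of at most $\frac32$. Hence
$$|Z|\le u|Q|\quad\Longrightarrow\quad Z\preceq\tfrac32uQ.\tag{1}$$

**Lemma 2.**

*(a) If $|H|\le m$, then $g(H)=w(H)$.*

*(b) If $e\notin H$, then $\frac{6}{5d}\le g(e\mid H)\le w(e)$.*

*(c) Let $C$ be disjoint from $Z\cup Q$, and let $Z\preceq uQ$ with $u\le1$. If $\Gamma$ is a component or $\Gamma=g$, then*
$$\Gamma(C\cup Z)-\Gamma(C)\le u^{1-\eta}\bigl(\Gamma(C\cup Q)-\Gamma(C)\bigr).$$

*Proof.* Part (a) and the upper bound in (b) hold because $c_\theta/d\le w$, $G'\le1$, and $G(x)=x$ for $x\le m$. For the rest we use
$$G'(ux)\le u^{-\eta}G'(x)\qquad(0<u\le1).\tag{2}$$
Integrating over $u$ gives $G(x)\le xG'(x)/(1-\eta)$.

If a linear component attains $g(H)$, then $g(e\mid H)\ge4/(3d)$. Otherwise $H\ne\emptyset$, so $x=w(H)\ge\frac23$, and $G(x)\ge c_1(H)/d\ge2x/d$. Then
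$$g(e\mid H)\ge\tfrac23G'(x+1)\ge\tfrac23\left(\tfrac25\right)^\eta(1-\eta)\,\tfrac2d\ge\tfrac6{5d}.$$

Part (c) is clear for linear components. For $G\circ w$ it follows from (2), since
$$G(x+uy)-G(x)=u\int_0^yG'(x+ut)\,dt\le u\int_0^yG'(u(x+t))\,dt\le u^{1-\eta}\bigl(G(x+y)-G(x)\bigr).$$
So every component, evaluated at $C\cup Z$, is at most $(1-u^{1-\eta})g(C)+u^{1-\eta}g(C\cup Q)$. This proves (c) for $g$. ∎

### 3.1 Exchanging Hidden Elements for Decoys

We will represent decoys by intervals whose lengths are their weights. The next lemma supplies the main part of every exchange graph.

**Lemma 3.** *There are $\delta\in(0,\varepsilon/4]$ and $K_1\ge1$, depending only on $\varepsilon$, such that the following holds for large $d$. Let an interval of length $\rho>0$ be partitioned into intervals of length at most 1, called tiles, all but at most two of which have length in $\Omega$. Let $Q$ be a set of elements with $\rho\le|Q|\le d\rho$.*

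*Then there is a bipartite graph between $Q$ and the tiles, of maximum degree at most $(1+O(\varepsilon))d$, such that for every $X\subseteq Q$, if $v\rho$ is the total length of the tiles adjacent to $X$, then*

*(i) $X\preceq\bigl(v-\delta v(1-v)\bigr)Q$.*

*If moreover $c_\theta(Q)\le(1+\varepsilon)d\rho$ for all $\theta\in\Omega$, the graph can be chosen so that also*

*(ii) $w(X)\le\max\{v\rho,\ K_1v^{1+\varepsilon/6}\,w(Q)\}$.*

*Proof.* Cut the interval into $s=\lceil\rho/\varepsilon\rceil$ equal *cells*. If $s=1$, the complete bipartite graph works. So assume $s\ge2$. The cell length $\ell$ then lies in $[\varepsilon/2,\varepsilon]$.

Make $q=\lceil\rho\sqrt d/|Q|\rceil\le\sqrt d+1$ *copies* of each element of $Q$. Their density $D=q|Q|/\rho$ lies in $[\sqrt d,d]$, and $D\le2\sqrt d$ if $q>1$. Each copy will be joined to $O(1)$ tiles, and an element inherits the neighbors of all its copies. Elements of $Q$ therefore have degree $O(\sqrt d)$.

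*Property (i).* For each weight in $\Omega$, distribute the copies of that weight among the cells as evenly as possible. This gives every copy a *home cell*. For each $F\in\mathcal F$, the total $F$-value of the copies in a cell is within a factor $1\pm\zeta$ of the average, where $\zeta=O_\varepsilon(d^{-1/2})$.

Place the graph of Lemma 1(a) on the cells. For each cell and each edge at it, choose $\mu=\lfloor\varepsilon D\ell/\Delta_0\rfloor$ copies from that cell, and give them the other end of the edge as a *second cell*. No copy is chosen twice. Join every copy to all tiles that meet its home cell or its second cell. A tile of length $\theta$ meets at most $\theta/\ell+2$ cells, so its degree is at most
$$(\theta+2\varepsilon)(1+\varepsilon)D+O_\varepsilon(1).\tag{3}$$

Let $V$ be the set of home and second cells of the copies of $X$. Put $v'=|V|/s\le v$ and $v''=\min\{v',1-v'\}$. The copies with home in $V$ carry at most a fraction $v'+\zeta v''$ of the total $F$-value. At least $\mu sv''$ of them have a second cell outside $V$, and so are not copies of elements of $X$. These carry a fraction of at least $\varepsilon v''/(3\Delta_0)$. With $\delta=\varepsilon/(4\Delta_0)$ we get
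$$F(X)/F(Q)\le v'-\delta v'(1-v')\le v-\delta v(1-v).$$

*Additional edges for (ii).* If $\rho<2L/\varepsilon$, then every non-empty $X$ has $v\ge1/s$ with $s=O_\varepsilon(1)$, so (ii) holds for large $K_1$. Assume therefore that $\rho\ge2L/\varepsilon$, and let $t_0\ge\rho$ be the number of tiles.

Group the tiles whose length is in $\Omega$ into classes by length. Call a class *large* if it has at least $\xi t_0$ tiles, where $\xi=\varepsilon/L^2$. Tiles in large classes are *regular*. At most $2\varepsilon t_0/L$ tiles are irregular. The largest class has at least $t_0/(2L)$ tiles, so it is large.

The *home tile* of a copy is the tile containing the left endpoint of its home cell. Each copy of an element $e$ sends *arcs* out of its home tile as follows.

- If the home tile is regular of length $\theta$, the copy sends one arc if $w(e)<\theta$ and two arcs otherwise. These arcs go to the class of the home tile.
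- If the home tile is irregular, the copy sends three arcs to the largest class.

At most $2D$ copies share a home tile, so at most $6D$ arcs leave any tile. If a class $Z$ receives $M_Z$ arcs, give each of its tiles $\lceil M_Z/|Z|\rceil$ slots. Assign the arcs to these slots by a uniformly random injection, independently for each class. Join each copy to the heads of its arcs.

We check the degrees. If $q>1$, they are all $O(\sqrt d)$, so let $q=1$. Only regular tiles receive arcs. A regular tile of length $\theta$ sends at most
$$(\theta+\varepsilon)\,\frac{c_\theta(Q)/\theta-|Q|}{\rho}+O_\varepsilon(1)$$
arcs. It receives at most this number plus $24\varepsilon D+1$, where the extra term accounts for the irregular tiles and for rounding. Adding (3), its degree is at most $c_\theta(Q)/\rho+O(\varepsilon)d\le(1+O(\varepsilon))d$.

*Sparsity.* Consider a set $V$ of $t\ge1$ tiles, and let $y=t/t_0$. Any $j$ given arcs all have their heads in $V$ with probability at most $(y/\xi)^j$. Write $\mathrm e$ for Euler's number. Provided that $6\mathrm eDy\le\lambda\xi$, the probability that some set of $t$ tiles contains both ends of at least $\lambda t$ arcs is at most
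$$\left[\frac{\mathrm e}{y}\left(\frac{6\mathrm eDy}{\lambda\xi}\right)^{\lambda}\right]^t.$$
For large $d$, the proviso holds and the bracket is at most $1/4$ in both of the following cases:

- (S1) $y\le d^{-3/\varepsilon}$ and $\lambda=1+\varepsilon$;
- (S2) $y$ is arbitrary and $\lambda=\max\{2,\ 60D\sqrt y/\xi\}$.

Since $2\sum_{t\ge1}4^{-t}<1$, we may fix an outcome in which every $V$ spans fewer than $\lambda|V|$ arcs in both cases.

*Property (ii).* Let $X\ne\emptyset$ have $t$ adjacent tiles, and put $y=t/t_0$.

Suppose first that $y\le d^{-3/\varepsilon}$. By (S1), any set of copies of elements of $X$ has at most $1+\varepsilon$ times as many arcs as these arcs have distinct end tiles. Apply the fractional form of Hall's theorem. Each copy with $j$ arcs can be given $j/(1+\varepsilon)$ units of the end tiles of its arcs, with no tile giving more than one unit in total. A unit of a tile is worth its length. There are three possibilities for a copy of $e$.

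- With one arc, it receives length $\theta/(1+\varepsilon)\ge w(e)$, because $\theta>w(e)$ and both lie in $\Omega$.
- With two arcs, it receives length at least $\frac43/(1+\varepsilon)\ge1$.
- With three arcs, at most one unit comes from its irregular home tile. It receives length at least $\frac23\bigl(\frac3{1+\varepsilon}-1\bigr)\ge1$.

Hence $w(X)\le v\rho$.

Now suppose that $y>d^{-3/\varepsilon}$, so that $1/D\le d^{-1/2}\le y^{\varepsilon/6}$. At least one adjacent tile is regular, and at most two have length below $\frac23$. Thus $t\le\frac92v\rho$ and $y\le\frac92v$. Every copy has an arc, so (S2) gives $q|X|\le\lambda t$. Therefore
$$\frac{|X|}{|Q|}\le\frac{\lambda t}{D\rho}\le\frac92v\max\left\{\frac2D,\frac{60\sqrt y}\xi\right\}=O_\varepsilon\bigl(v^{1+\varepsilon/6}\bigr).$$
Property (ii) follows from (1). ∎

### 3.2 Proof of Theorem 4

Take $\delta$ and $K_1$ from Lemma 3, and set $\nu=\delta^2/40$ and $\chi=\delta\nu^2/110$. Choose $v_0>0$, and then $\eta>0$, so that
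$$v_0\le\tfrac29\nu,\qquad K_1v_0^{\varepsilon/12}\le\tfrac12,\qquad\eta\le\min\left\{\tfrac\varepsilon{24},\tfrac{\delta v_0}4\right\},\qquad(2/v_0)^\eta\le1+\tfrac\delta4.$$
Note that $(\frac32\nu)^{1-\eta}\le\delta/4$.

Let $A,B\in\mathcal I_T$, and define
$$C=A\cap B\cap T,\qquad P=(A\setminus B)\cap T,\qquad Q=(B\setminus A)\cap T.$$
Let $a=g(C\cup P)$ and $b=g(C\cup Q)$. Definition 1 is symmetric, so assume $a\le b$. By (1), this implies $|P|\le\frac32|Q|$. Put
$$\rho=b-a,\qquad\rho^*=b-g(C)\ge\rho.$$
Lemma 2(b) gives
$$\rho^*\le|Q|\le\tfrac56d\rho^*.\tag{4}$$

**Edges between decoys.** Let $\sigma=\Lambda-b-w((A\cap B)\setminus T)$. Represent the decoys of $B\setminus A$ by consecutive half-open intervals starting at 0, with lengths equal to their weights. They fit inside $[0,\sigma)$. Do the same for the decoys of $A\setminus B$, which fit inside $[0,\sigma+\rho)$. Join two decoys from opposite sides if their intervals meet. This contributes at most 3 to each degree.

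Consider a stable set $Z$ of the graph that we are building, and let $X=Z\cap Q$ and $Y=Z\cap P$. The decoys in $Z$ have disjoint intervals. Let $\kappa\le\rho$ be the length they cover beyond $\sigma$. Their weight is at most $\sigma+\kappa$, so it suffices to ensure that
$$g(C\cup X\cup Y)\le b-\kappa.\tag{5}$$
This holds when $X=\emptyset$. In particular, we are done if $Q=\emptyset$.

Otherwise, continue the intervals of $A\setminus B$ with dummy intervals of length 1. Together they cut any interval $J$ starting at $\sigma$ into tiles as in Lemma 3. We apply that lemma to $Q$ and an interval $J$ specified below, with property (ii) whenever its hypothesis holds. Each decoy inherits the edges of its tile. With $v$ as in the lemma,
$$\kappa\le(1-v)|J|.\tag{6}$$
The edges between $P$ and $Q$, added below, contribute $O_\varepsilon(1)$ to each degree. So the degree bound holds, and it remains to prove (5).

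**Claim.** *If $v\ge v_0$ and $|Y|\le\frac{\delta v}{10}|Q\setminus X|$, then $g(C\cup X\cup Y)\le b-(1-v)\rho^*$.*

*Proof.* By (1) and Lemma 3(i), every $F\in\mathcal F$ satisfies
$$F(Q)-F(X\cup Y)\ge\left(1-\tfrac{3\delta v}{20}\right)(1-v)(1+\delta v)F(Q)\ge(1-v)\left(1+\tfrac{\delta v}2\right)F(Q).$$
So $X\cup Y\preceq uQ$ for $u=v(1-\delta(1-v)/2)$. Since $\ln(1/v)\le(1-v)/v_0$, we have
$$\ln(u^{1-\eta}/v)\le(1-v)(\eta/v_0-\delta/4)\le0.$$
Lemma 2(c) now gives $g(C\cup X\cup Y)\le g(C)+v\rho^*$, as claimed. ∎

**Case 1: $|P|\ge\nu|Q|$.** Take $J=[\sigma,\sigma+\rho^*)$, to which Lemma 3 applies by (4). Join $P$ and $Q$ by the graph of Lemma 1(b), and let $x,y$ be the densities of $X,Y$.

If $|X|\le\frac23|P\setminus Y|$, then $X\cup Y\preceq P$ by (1). Hence $g(C\cup X\cup Y)\le a=b-\rho$, and (5) holds.

Otherwise $x>\frac23\nu(1-y)$, so Lemma 1(b) gives $y\le\frac{3\chi}{2\nu}(1-x)\le\frac12$. It follows that $x\ge\nu/3$, and by Lemma 3(i),
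$$v\ge w(X)/w(Q)\ge\tfrac29\nu\ge v_0.$$
Also,
$$|Y|\le\tfrac32y|Q|\le\tfrac{9\chi}{4\nu}|Q\setminus X|\le\tfrac{\delta v}{10}|Q\setminus X|.$$
The claim and (6) give (5).

**Case 2: $|P|<\nu|Q|$.** By (1) and Lemma 2(c), if $\Gamma$ is a component or $\Gamma=g$, then
$$\Gamma(C\cup Q)-\Gamma(C\cup P)\ge(1-\delta/4)\bigl(\Gamma(C\cup Q)-\Gamma(C)\bigr).\tag{7}$$
In particular, $\rho\ge(1-\delta/4)\rho^*$. By (4), we may therefore take $J=[\sigma,\sigma+\rho)$. Give each element of $P$ its own $\lfloor1/\nu\rfloor$ neighbors in $Q$, so that $|Y|\le2\nu|Q\setminus X|$.

If $v\ge\frac12$, the claim applies and gives (5). If $w(X)\le v\rho$, then Lemma 2(b) gives $g(C\cup P\cup X)\le a+v\rho=b-(1-v)\rho$, and again (5) holds.

So assume that $v<\frac12$ and $w(X)>v\rho$. We show that every component satisfies
$$\Gamma(C\cup X)-\Gamma(C)\le(1-\delta/4)\,v\,\bigl(\Gamma(C\cup Q)-\Gamma(C)\bigr).\tag{8}$$
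By Lemma 3(i), $X\preceq uQ$ for $u=(1-\delta/2)v$. This proves (8) for the linear components. For $\Gamma=G\circ w$, let $R$ be the ratio of the two increments in (8). There are three possibilities.

1. If $v\ge v_0$, then $R\le u^{1-\eta}\le u(2/v_0)^\eta\le(1-\delta/4)v$.

2. If $|C|\ge\nu|Q|$, then concavity and (2) give
$$R\le u\,\frac{G'(w(C))}{G'(w(C\cup Q))}\le u\left(1+\tfrac3{2\nu}\right)^\eta\le u(2/v_0)^\eta\le(1-\delta/4)v.$$

3. Let $v<v_0$ and $|C|<\nu|Q|$. Lemma 2(c), applied over the empty set, gives $g(C)\le\frac\delta4g(Q)$. Hence $\rho\ge(1-\delta/4)^2g(Q)$, and so $c_\theta(Q)\le(1+\varepsilon)d\rho$ for all $\theta$. Thus Lemma 3(ii) is available, and it gives $w(X)\le K_1v^{1+\varepsilon/6}w(Q)$. By the inequality for $G$ in the proof of Lemma 2(c),
$$R\le\bigl(K_1v^{1+\varepsilon/6}\bigr)^{1-\eta}\le K_1v^{1+\varepsilon/12}\le v/2.$$

This proves (8). Each component is a concave function of a linear function, so (8) and (7) imply
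$$\Gamma(C\cup P\cup X)\le\Gamma(C\cup P)+\Gamma(C\cup X)-\Gamma(C)\le(1-v)\Gamma(C\cup P)+v\Gamma(C\cup Q).$$
The right side is at most $(1-v)a+vb=b-(1-v)\rho$. Together with (6), this gives (5) and completes the proof of Theorem 4. ∎

### 3.3 The Lower Bounds

It suffices to prove Theorems 1 and 2 with $O(\varepsilon)$ in place of $\varepsilon$. Given a large $k$, choose $d=(1-O(\varepsilon))k$ so that Theorem 4 gives a $k$-exchange system. The hidden set will have $r$ elements, and we put $m=r/d^{1/\eta}$. Then
$$G(r)\le\frac{rG'(r)}{1-\eta}\le\frac{2r}d.$$

For cardinality, give all elements weight 1 and let $\Lambda=3r/d$. Then $T\in\mathcal I_T$ and
$$w(T)/\Lambda=d/3.\tag{9}$$

For linear objectives, choose the $r$ hidden weights so that, for each $\theta\in\Omega$, exactly
$$\bigl\lfloor r\min\{1,\ 2(1+\varepsilon)/\theta-2\}\bigr\rfloor$$
of them are at least $\theta$. For the smallest $\theta\in\Omega$ this number is $r$. Then $c_\theta(T)\le2(1+\varepsilon)r$ for all $\theta$, so $T\in\mathcal I_T$ for $\Lambda=2(1+\varepsilon)r/d$. Moreover,
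$$w(T)\ge r\int_0^1\min\{1,\ 2/t-2\}\,dt-1=2r\ln\tfrac32-1.$$
For large $r$, therefore,
$$w(T)/\Lambda\ge\bigl(\ln\tfrac32-O(\varepsilon)\bigr)d.\tag{10}$$

In both cases, sets with more than $2r$ elements are dependent in both $\mathcal I_T$ and $\mathcal I_\emptyset$. By Lemma 2(a), the two systems can therefore disagree on a set $A$ only if
$$|A|\le2r\quad\text{and}\quad|A\cap T|>m.\tag{11}$$

*Proof of Theorem 1.* Let $M=\lceil12d^{1/\eta}\rceil$, $r=\lfloor n/M\rfloor$ and $c=\lceil2/\eta\rceil+1$. For large $k$ we have $m/2\ge n/k^c\ge k$.

For each of the $r$ hidden weights, create a group of $M$ elements of that weight. Add decoys of weight 1 to reach $n$ elements. Let $T$ contain one uniformly random element of each group, chosen independently. The weights reveal nothing about $T$. With $j=\lceil m\rceil$, a fixed set $A$ satisfies (11) with probability at most
$$\binom{2r}{j}M^{-j}\le\left(\frac{2\mathrm er}{mM}\right)^j\le2^{-m}.$$

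Fix the random bits of an algorithm that makes at most $2^{m/2}$ queries, and run it on $\mathcal I_\emptyset$. With probability at least $1-2^{1-m/2}$ over $T$, neither its queries nor its output satisfy (11). In that event it behaves identically on $\mathcal I_T$, and its output has weight at most $\Lambda$. So the expected fraction of the optimum that it obtains is at most $\Lambda/w(T)+2^{1-k}$. The theorem follows from (9) and (10). ∎

*Proof of Theorem 2.* We use two known results.

- If a randomized polynomial time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$ [22].
- Given $s$ points in $\mathbb F_p^2$, all polynomials of degree at most $N$ that pass through more than $\sqrt{Ns}$ of them can be listed in time polynomial in $s$ and $p$ [12].

Given a formula with $N$ variables and at most one satisfying assignment, let $r=\lceil3Nd^{2/\eta}\rceil$. Then $m^2>2rN$. Choose a prime $p\in[r,2r]$, and let $\mathcal N=\{1,\dots,r\}\times\mathbb F_p$. The element $(i,x)$ gets the $i$-th hidden weight.

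Encode an assignment by the polynomial that has its bits as coefficients. Let $T$ be the graph, over $\{1,\dots,r\}$, of the polynomial of the satisfying assignment. If there is no such assignment, let $T=\emptyset$.

Membership in $\mathcal I_T$ can be tested in polynomial time without knowing $T$. Reject $A$ if $|A|>2r$. Otherwise, list the polynomials that pass through more than $m$ points of $A$. If one of them encodes a satisfying assignment, then $T$ is known and we apply the definition of $\mathcal I_T$. If none does, then (11) fails and we test whether $w(A)\le\Lambda$. This test yields a circuit of polynomial size.

If the formula is unsatisfiable, no solution has weight above $\Lambda$. If it is satisfiable, an algorithm with ratio at most $(1-\varepsilon)w(T)/\Lambda$ returns such a solution with probability $\Omega(\varepsilon/k)$. Repeating the algorithm distinguishes the two cases.

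The reduction works for fixed $k$. It also works for $k=\max\{N,k_0\}$, and then the rank is at most $2r\le k^{2c}$. ∎

## 4 Local Search Approximation Algorithms

Let $\Delta=\lceil\sqrt k\rceil+1$ and $t(s)=4\lfloor\log s/\log(\Delta-1)\rfloor+6$. We assume that every singleton is independent. Both algorithms rely on the following standard fact.

**Lemma 4.** *A loopless multigraph with $s$ vertices and more than $\Delta s$ edges has a connected subgraph with at most $t(s)$ edges and with more edges than vertices.*

*Proof.* Repeatedly delete vertices of degree at most $\Delta$. A non-empty graph of minimum degree at least $\Delta+1$ remains. Grow a breadth-first tree in it, and let $h=\lfloor\log s/\log(\Delta-1)\rfloor+1$.

Suppose that at most one non-tree edge touches the vertices of depth less than $h$. Then each of these vertices has at least $\Delta-1$ children, which gives $(\Delta-1)^h>s$ vertices, a contradiction. So there are two such edges. Take them together with the tree paths from their ends to the root. ∎

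> **Algorithm 1: Cardinality**
>
> 1. Let $S$ be any singleton.
> 2. While some independent set $S'$ has $|S'|>|S|$ and $|S'\setminus S|\le t(|S|)$, set $S\leftarrow S'$.
> 3. Output $S$.

The second algorithm maintains a *labeled solution*. This is an ordered independent set $S=(e_1,e_2,\dots)$ with labels satisfying
$$\operatorname{lab}(e_i)\le f(e_i\mid\{e_1,\dots,e_{i-1}\}).$$
Deleting elements preserves this condition, and the sum of the labels satisfies $\operatorname{lab}(S)\le f(S)$. Define the constants
$$h=\lceil\log_2(1/\varepsilon)\rceil,\quad\ell=\lceil h/\varepsilon\rceil,\quad M=\lceil1/\varepsilon\rceil,\quad t=8\lceil\gamma\rceil+6,\quad K=6t2^\ell,\quad p=6(2K)^\ell .$$

For a shift $\tau$, the number $2^{\tau+j}$ with $j\in\mathbb Z$ has *level* $j\bmod(\ell+h)$ and belongs to *block* $\lfloor j/(\ell+h)\rfloor$. It is a *permitted label* if its level is less than $\ell$ and it lies in $[\varepsilon W/(2n),W]$, where $W=\max_ef(\{e\})$. The *potential* of a labeled element of level $i$ is $K^i$.

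> **Algorithm 2: Monotone submodular**
>
> 1. For each $\tau\in\{0,\frac1M,\dots,\ell+h-\frac1M\}$, start from the empty solution and process the blocks in decreasing order.
> 2. Within a block, a *move* deletes at most $p$ elements labeled in that block and appends at most $p$ elements with permitted labels in that block. The result must be a labeled solution. Make moves as long as they increase the total potential.
> 3. Output the best of the resulting sets $S^\tau$.

Algorithm 1 makes at most $n$ moves, each found in time $n^{O(t(r))}$. In Algorithm 2 there are $O_\varepsilon(\log n)$ relevant blocks, and the potential is an integer bounded by $nK^\ell$. Each move is found in time $n^{O(p)}$. This gives the running times in Theorem 3.

### 4.1 Analysis of Algorithm 1

Let $S$ be the output and $O$ an optimum, and take an exchange graph for them. Let $O_i$ be the set of elements of $O\setminus S$ of degree $i$. Local optimality gives $O_0=\emptyset$ and $|O_1|\le|S\setminus O|$.

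View the elements of $O_2$ as edges on $S\setminus O$. A subgraph as in Lemma 4 would be an improving exchange, so $|O_2|\le\Delta|S\setminus O|$. Counting the edges of the exchange graph,
$$3|O\setminus S|\le k|S\setminus O|+2|O_1|+|O_2|\le(k+2+\Delta)|S\setminus O|.$$
This proves Theorem 3(a). ∎

### 4.2 Analysis of Algorithm 2

Let $\mathrm{ALG}$ be the value of the output, let $O$ be an optimum, and let $U=\bigcup_\tau S^\tau$. Order $O\setminus U$ arbitrarily. Let $u(o)$ be the marginal value of $o$ with respect to $U$ and the preceding elements, and let $O^*$ consist of the elements with $u(o)\ge\varepsilon W/n$. Then
$$u(O^*)\ge(1-\varepsilon)f(O)-f(U)\ge(1-\varepsilon)f(O)-M(\ell+h)\,\mathrm{ALG}.\tag{12}$$

Fix $\tau$, and write $S=S^\tau$. Let $\hat u(o)$ be $u(o)$ rounded down to a number of the form $2^{\tau+j}$. Call $o\in O^*$ *active* if $\hat u(o)$ is a permitted label.

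**Lemma 5.** *For large $k$, $\ \sum_{o\text{ active}}\hat u(o)\le(\frac13+2\varepsilon)k\cdot\operatorname{lab}(S)$.*

*Proof.* Let $S_b$ be the part of $S$ labeled in block $b$, and let $S_{>b}$ be the part labeled in higher blocks. Let $O_b$ be the set of active elements whose value $\hat u$ lies in block $b$.

By Definition 1, deleting at most $k|S_{>b}|$ elements of $O_b$ leaves a set $O'_b$ such that $S_{>b}\cup O'_b$ is independent. Consecutive blocks are separated by $h$ unused levels. Hence, for each $e\in S$, the largest labels of all blocks below that of $e$ sum to at most $\varepsilon\operatorname{lab}(e)$. Over all blocks, the deleted elements thus have total $\hat u$-value at most $\varepsilon k\operatorname{lab}(S)$.

Take an exchange graph for $S_{>b}\cup S_b$ and $S_{>b}\cup O'_b$. Its sides are $S_b$ and $O'_b$. For any $X\subseteq O'_b$, we may delete the neighbors of $X$ and append $X$, in order, with labels $\hat u$. Since $S\subseteq U$, the result is a labeled solution.

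Call $o\in O'_b$ *cheap* if the labels of its neighbors sum to less than $3\hat u(o)$. By the degree bound, the elements that are not cheap have total $\hat u$-value at most $k\operatorname{lab}(S_b)/3$.

A cheap element $o$ of level $i$ has fewer than $3\cdot2^\ell$ neighbors. Those of lower level have total potential at most $3\cdot2^\ell K^{i-1}=K^i/(2t)$. Call its other neighbors *high*. A neighbor of level above $i$ has label at least $2\hat u(o)$, so only three cases can occur.

- *No high neighbor.* Inserting $o$ would increase the potential, so this is impossible.
- *One high neighbor.* If $2K^\ell$ such elements shared their high neighbor, inserting them would increase the potential by at least $K^\ell-K^{\ell-1}>0$. So there are at most $2K^\ell|S_b|$ such elements.
- *Two high neighbors, both of level $i$.* View these elements as edges on $S_b$. If there were more than $\Delta|S_b|$ of them, Lemma 4 would give a connected subgraph with more edges than vertices. It has at most $t$ edges because $|S_b|\le k^\gamma$, and it lies in a single level $i$. Inserting its edges would increase the potential by at least $K^i-tK^i/(2t)>0$.

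Each of these moves deletes and appends at most $p$ elements. So the cheap elements have total $\hat u$-value at most $2^\ell(2K^\ell+\Delta)\operatorname{lab}(S_b)$, which is at most $\varepsilon k\operatorname{lab}(S_b)$ for large $k$. Summing over the blocks proves the lemma. ∎

Now choose the shift uniformly at random. Given the fractional part of $\tau$, an element of $O^*$ is active with probability $\ell/(\ell+h)\ge1-\varepsilon$. The ratio $\hat u(o)/u(o)$ depends only on this fractional part, and its mean is at least
$$2^{-1/M}\int_0^12^{-x}\,dx=\frac{2^{-1/M}}{2\ln2}.$$
Averaging Lemma 5 gives $u(O^*)\le\bigl(\frac{2\ln2}3+O(\varepsilon)\bigr)k\cdot\mathrm{ALG}$. Together with (12), and after rescaling $\varepsilon$, this proves Theorem 3(b) for large $k$. ∎

## 5 Open Questions

The main remaining question is the exact constant for linear objectives. For rank bounded by a sufficiently large power of $k$, our bounds place it between $0.405$ and $0.463$. For large fixed $k$ and quasi-polynomial time, they place it between $0.405$ and the $1/2$ of [9]. Our hard systems imitate a single knapsack constraint, and imitating several nested constraints might raise the lower bound.

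Our results also require $k$ to be large. It would be interesting to know whether weights already make 3-exchange systems harder to approximate.
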